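\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\D}{\mathbb D}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Deciding four properties of input-affine polynomial systems:
a short proof via Taylor coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Clemente's theorem that equivalence, input
independence, linearity, and analyticity are decidable for control systems with
affine input, polynomial state dynamics, and rational data, where signals are
formal power series in time.

We work with the Taylor coefficients of the output rather than its
noncommutative generating series. Once the derivatives of the inputs are placed
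in the field of scalars, one chain of ideals for one derivation decides whether
the output is zero. Each of the four properties is an identity between outputs,
and so reduces to this test. The only results we import are Hilbert's basis
theorem and the decidability of ideal membership. Our treatment of analyticity
also avoids a gap in the original argument.
\end{abstract}

\section{Introduction}

A control system transforms input signals into an output signal, and one would
like to read the properties of this transformation off the system's equations.
Clemente~\cite{Cle25} studies this question for \emph{polynomial systems}
\begin{equation}\label{eq:system}
  x' = \sum_{j=0}^m u_j\, p_j(x), \qquad x(0)=x_0, \qquad y=q(x).
\end{equation}
The data are $x_0\in\Q^k$, $p_0,\dots,p_m\in\Q[X]^k$, and $q\in\Q[X]$, where
$X=(X_1,\dots,X_k)$. The inputs $u_1,\dots,u_m$ range over $\D:=\R[[t]]$, and
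$u_0:=1$. Write $F(u):=y$. Given a set $J\subseteq\{1,\dots,m\}$, the problems
are the following (precise definitions are in Section~\ref{sec:analysis}).
\begin{itemize}
\item[(P1)] \emph{Equivalence}: Do two systems define the same map $F$?
\item[(P2)] \emph{Input independence}: Does $F$ ignore the inputs in $J$?
\item[(P3)] \emph{Linearity}: Is $F$ linear in the inputs in $J$?
\item[(P4)] \emph{Analyticity}: Is $F$ a power series in the integrals of the
inputs in $J$, whose coefficients are Chen--Fliess functionals of the other
inputs?
\end{itemize}

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
property & identity \\ \hline
(P1) equivalence  & $F_1(u)=F_2(u)$ \\
(P2) independence & $F(u-u_J)=F(u)$ \\
(P3) linearity    & $F(u+u_J)=2F(u)$ \\
(P4) analyticity  & $\partial_{j,v}F(u)=(L_jq)(x)\cdot\int v\quad(j\in J)$
\end{tabular}
\caption{The four properties as identities between outputs. Here $u_J$ is the
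part of $u$ indexed by $J$, $L_j$ is the Lie derivative along $p_j$, and
$\partial_{j,v}$ is the derivative with respect to $u_j$ in the direction $v$.}
\label{fig:identities}
\end{figure}

\subsection{Contributions}

We give a new proof of the main theorem of~\cite{Cle25}.

\begin{theorem}[{\cite[Theorem~1]{Cle25}}]\label{thm:main}
For systems~\eqref{eq:system} with rational data, each of \textup{(P1)--(P4)}
is decidable.
\end{theorem}

\noindent The proof has two steps.
\begin{itemize}
\item[(C1)] We decide \emph{zeroness}, that is, whether $F=0$, from the time
derivatives of the output. These are polynomials in the state and in infinitely
many derivatives of the inputs. Treating the latter as scalars leaves $k$
variables, so Hilbert's basis theorem applies (Section~\ref{sec:zeroness}).
\item[(C2)] We show that the four properties are equivalent to the identities
in Fig.~\ref{fig:identities}. Both sides of each identity are outputs of
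explicit polynomial systems (Section~\ref{sec:analysis}).
\end{itemize}

The proof in~\cite{Cle25} translates each property into a combinatorial
condition on a generating series. It relies on Fliess' uniqueness theorem, on
the shuffle product formula, on the theory of shuffle-finite series, and on the
closure of these series under right derivatives and support restrictions. We
need none of these results. Moreover, the test for (P4) given there accepts some
systems which are not analytic (Remark~\ref{rem:gap}), so this case calls for a
different argument.

Closure under support restrictions has interest of its own. Although it plays
no role in our proof of Theorem~\ref{thm:main}, the appendix derives it from
the chain rule.

\begin{theorem}[{\cite[Theorem~2]{Cle25}}]\label{thm:restriction}
From a shuffle automaton for a series $g$ and a commutative regular language
$\mathcal L$, one can construct a shuffle automaton for the restriction of $g$
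to $\mathcal L$.
\end{theorem}

\subsection{Related works}

The problems and their definitions are from~\cite{Cle25}. The ideas of setting
inputs to zero for (P2) and doubling them for (P3) also occur there, inside the
proofs of the combinatorial characterisations. We use them directly as tests.

For equations without inputs, the chain of ideals generated by successive
derivatives is a standard tool, see Novikov and Yakovenko~\cite{NY99} and
Boreale~\cite{Bor19}. Gerbet and R\"obenack~\cite{GR21} apply polynomial ideals
to distinguishability and identifiability. Clemente uses chains for several
derivations to decide zeroness of shuffle-finite series~\cite{Cle24}, reduces
commutativity to zeroness~\cite{Cle25b}, and extends both results to other
products of series~\cite{Cle26}. Our zeroness test is the input-free one, run
over the differential field generated by the inputs. This field is familiar from
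the algebraic theory of observability~\cite{DF91,Sed02}. Wang and
Sontag~\cite{WS89} relate time derivatives of the output to iterated Lie
derivatives.

For (P4) we use the classical variational system~\cite{CS87}.
Lemma~\ref{lem:needle} is a power series counterpart of the needle variations of
optimal control~\cite{PBGM62}.

\section{Preliminaries}

\subsection{Formal functionals}

For $v\in\D$, let $[t^n]v=v^{(n)}(0)/n!$ be the coefficient of $t^n$, and let
$\int v$ be the antiderivative with constant term zero. The \emph{order} of $v$
is the least $n$ with $[t^n]v\ne0$. In all infinite sums below, only finitely
many terms contribute to each coefficient. A \emph{functional} is a map
$\D^m\to\D$. With $e_j$ the $j$-th unit vector, we write
$u_J:=\sum_{j\in J}u_je_j$ and $u_{\setminus J}:=u-u_J$.

\subsection{Polynomial control systems}

Equation~\eqref{eq:system} determines each coefficient of $x$ from the earlier
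ones, so it has exactly one solution $x\in\D^k$ for each $u\in\D^m$. For
$f\in\Q[X]$ and $0\le j\le m$, define
\[
  Y_f(u):=f(x) \qquad\text{and}\qquad L_jf:=\nabla f\cdot p_j\in\Q[X].
\]
The \emph{semantics} of the system is the functional $F=Y_q$.

\subsection{Chen--Fliess functionals}

This notion is needed only because the definition of (P4) mentions it. For words
$w$ over $\{0,\dots,m\}$, define $I_\varepsilon(u):=1$ and
$I_{jw}(u):=\int u_jI_w(u)$. A \emph{Chen--Fliess functional} (an
\emph{analytic functional} in~\cite{Cle25}) is a sum $\sum_w g_wI_w$ with
$g_w\in\R$. By the chain rule,
\[
  Y_f(u)=f(x_0)+\sum_{j=0}^m\int u_j\,Y_{L_jf}(u).
\]
Applying this equation $n$ times leaves a remainder made of $n$-fold integrals,
which has order at least $n$. This proves Fliess' formula~\cite{Fli81}:
\begin{equation}\label{eq:fliess}
  Y_f=\sum_w (L_wf)(x_0)\,I_w,
  \qquad L_{j_1\cdots j_n}:=L_{j_n}\cdots L_{j_1}.
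\end{equation}

\subsection{Polynomial ideals}

We use two facts about the ring $K[X_1,\dots,X_k]$ over a field
$K$~\cite[Ch.~2]{CLO15}. First, every ascending chain of ideals is eventually
constant (Hilbert's basis theorem). Second, if the operations and the equality
of $K$ are computable, then membership in an ideal given by finitely many
generators is decidable (Buchberger's algorithm).

\section{The zeroness problem}\label{sec:zeroness}

Take indeterminates $U=(U_{j,r})_{1\le j\le m,\,r\in\N}$, where $U_{j,r}$ stands
for the $r$-th derivative of $u_j$. Let $D$ be the derivation of $\Q[U,X]$ given
by
\[
  DU_{j,r}:=U_{j,r+1},\qquad DX:=p_0(X)+\sum_{j=1}^m U_{j,0}\,p_j(X).
\]
By~\eqref{eq:system} and the chain rule, substituting $x$ for $X$ and
$u_j^{(r)}$ for $U_{j,r}$ turns $D$ into $d/dt$. Hence
\begin{equation}\label{eq:taylor}
  (Y_f(u))^{(n)}(0)=(D^nf)\big|_{X=x_0,\ U_{j,r}=u_j^{(r)}(0)}.
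\end{equation}
Put $P_n:=(D^nq)|_{X=x_0}\in\Q[U]$. The numbers $u_j^{(r)}(0)$ can be chosen
freely in $\R$, so $F=0$ iff every $P_n$ is the zero polynomial.

\begin{theorem}[cf.~\cite{Cle25,Cle24}]\label{thm:zeroness}
It is decidable whether the semantics of a system~\eqref{eq:system} is zero.
\end{theorem}

\begin{proof}
Let $K:=\Q(U)$ be the field of rational functions in $U$, which is computable.
Since $D$ maps $\Q[U]$ into itself, the quotient rule extends it to a derivation
of $K[X]$. By Hilbert's basis theorem, there is an $N$ such that
\[
  D^Nq\in\mathfrak a:=\langle q,Dq,\dots,D^{N-1}q\rangle\subseteq K[X],
\]
and we find one by successive membership tests. The derivation $D$ maps the
generators of $\mathfrak a$ into $\mathfrak a$, so
$D\mathfrak a\subseteq\mathfrak a$ by the product rule. Thus
$D^nq\in\mathfrak a$ for every $n$. Applying the $K$-algebra homomorphism
$K[X]\to K$, $X\mapsto x_0$, we see that every $P_n$ is a $K$-linear combination
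of $P_0,\dots,P_{N-1}$. Therefore $F=0$ iff $P_0=\dots=P_{N-1}=0$, which we can
check.
\end{proof}

\begin{remark}
Passing to $K$ is what makes the chain stop. For $x_1'=u_1x_2$, $x_2'=0$,
$y=x_1$ we have $D^nq=U_{1,n-1}X_2$ for $n\ge1$. The chain grows forever in
$\Q[U,X]$, whereas $N=2$ works in $K[X]$. Denominators do no harm, since we
never substitute numbers for $U$ in a fraction.
\end{remark}

\section{Formal analysis of polynomial systems}\label{sec:analysis}

We now prove Theorem~\ref{thm:main} by reducing each problem to
Theorem~\ref{thm:zeroness}.

\subsection{Equivalence}

Two systems with $m$ inputs are \emph{equivalent} if their semantics $F_1,F_2$
agree on $\D^m$. Run them side by side on disjoint state variables and subtract
their outputs. This is a polynomial system with semantics $F_1-F_2$, so (P1) is
decidable.

\subsection{Input independence}

The functional $F$ is \emph{independent of inputs $J$} if
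$F(u_{\setminus J}+u_J)=F(u_{\setminus J}+v_J)$ for all $u,v\in\D^m$.
Equivalently, $F(u)=F(u_{\setminus J})$ for all $u$. The right-hand side is the
output of the system in which $p_j$ is replaced by $0$ for $j\in J$. Thus (P2)
reduces to (P1).

\subsection{Linearity}

The functional $F$ is \emph{linear on inputs $J$} if, for each fixed
$u_{\setminus J}$, the map $u_J\mapsto F(u_{\setminus J}+u_J)$ is $\R$-linear.

\begin{lemma}\label{lem:linear}
The semantics $F$ of a polynomial system is linear on inputs $J$ iff
$F(u+u_J)=2F(u)$ for all $u\in\D^m$.
\end{lemma}

\begin{proof}
Linearity clearly implies the identity. Conversely, by~\eqref{eq:taylor} the
identity says that each $P_n$ doubles when the variables $U_{j,r}$ with $j\in J$
are doubled. A monomial of degree $d$ in these variables is multiplied by $2^d$,
so only monomials with $d=1$ occur. Hence each coefficient of $F(u)$ is linear
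in $u_J$.
\end{proof}

The two sides of the identity are the outputs obtained by doubling $p_j$ for
$j\in J$ and by doubling $q$, respectively. Thus (P3) reduces to (P1).

\subsection{Analytic systems}

Write $\xi_j:=\int u_j$. For $\kappa\in\N^J$, let
$\xi^\kappa:=\prod_{j\in J}\xi_j^{\kappa_j}$ and
$\kappa!:=\prod_{j\in J}\kappa_j!$. The functional $F$ is \emph{analytic in
inputs $J$} if
\begin{equation}\label{eq:analytic}
  F(u)=\sum_{\kappa\in\N^J}G_\kappa(u_{\setminus J})\,
  \frac{\xi^\kappa}{\kappa!}\qquad\text{for all }u\in\D^m,
\end{equation}
where each $G_\kappa$ is a Chen--Fliess functional whose words have no letter in
$J$. We shall recognise this property from the response of the output to a small
change of the input.

By~\eqref{eq:taylor}, each coefficient of $Y_f(u)$ is a polynomial in finitely
many coefficients of $u$. For a functional $G$ with this property and a
direction $h\in\D^m$, define coefficientwise
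\[
  \partial_hG(u):=\frac{d}{d\lambda}G(u+\lambda h)\Big|_{\lambda=0}.
\]
These are ordinary directional derivatives of polynomials. So they are linear in
$h$, they commute with each other and with $d/dt$, and they obey the chain rule
and Taylor's formula $G(u+h)=\sum_n\partial_h^nG(u)/n!$. For $v\in\D$ we
abbreviate $\partial_{ve_j}$ to $\partial_{j,v}$.

Differentiating~\eqref{eq:system} shows that $z:=\partial_{j,v}x\in\D^k$ is the
solution of the \emph{variational equation}
\begin{equation}\label{eq:variational}
  z'=Bz+v\,p_j(x),\qquad z(0)=0,
\end{equation}
where $B:=\sum_{i=0}^m u_i\,\frac{\partial p_i}{\partial X}(x)\in\D^{k\times k}$.
Moreover, $\partial_{j,v}Y_f(u)=\nabla f(x)\cdot z$.

\begin{lemma}\label{lem:needle}
Fix $f\in\Q[X]$, $u\in\D^m$, $j\in J$, and $A\in\D$. If
$\partial_{j,v}Y_f(u)=A\cdot\int v$ for every $v\in\D$, then $A=Y_{L_jf}(u)$.
\end{lemma}

\begin{proof}
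For $N\ge1$ take $v:=Nt^{N-1}$, so that $\int v=t^N$.
By~\eqref{eq:variational}, the coefficients of $t^0,\dots,t^{N-1}$ in $z$ vanish
one after the other. Write $z=t^N\zeta_N$ with $\zeta_N\in\D^k$. The hypothesis
becomes $A=\nabla f(x)\cdot\zeta_N$, and~\eqref{eq:variational} becomes
$N\zeta_N+t\zeta_N'=Np_j(x)+tB\zeta_N$. Comparing coefficients,
\[
  [t^n]\zeta_N=\frac{N}{N+n}\,[t^n]p_j(x)+\frac{1}{N+n}\,[t^n](tB\zeta_N).
\]
Here $x$ and $B$ do not depend on $N$, and the last term involves $[t^r]\zeta_N$
only for $r<n$. By induction on $n$, we get $[t^n]\zeta_N\to[t^n]p_j(x)$ as
$N\to\infty$. Taking this limit in each coefficient of
$A=\nabla f(x)\cdot\zeta_N$ gives $A=\nabla f(x)\cdot p_j(x)$.
\end{proof}

Call a polynomial $f\in\Q[X]$ \emph{good} if
\begin{equation}\label{eq:good}
  \partial_{j,v}Y_f=Y_{L_jf}\cdot{\textstyle\int}v
  \qquad\text{for all }j\in J\text{ and }v\in\D.
\end{equation}

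\begin{lemma}\label{lem:analytic}
The semantics $F=Y_q$ of a polynomial system is analytic in inputs $J$ iff $q$
is good.
\end{lemma}

\begin{proof}
Assume~\eqref{eq:analytic} and let $j\in J$. Adding $\lambda v$ to $u_j$ adds
$\lambda\int v$ to $\xi_j$ and changes nothing else on the right-hand side. Only
the terms with $\sum_i\kappa_i\le n$ contribute to $[t^n]F$, so we may
differentiate termwise:
\[
  \partial_{j,v}F(u)=\Big(\sum_\kappa G_{\kappa+e_j}(u_{\setminus J})\,
  \frac{\xi^\kappa}{\kappa!}\Big)\cdot{\textstyle\int}v.
\]
The first factor does not depend on $v$. By Lemma~\ref{lem:needle}, $q$ is good.

For the converse, we first show that if $f$ is good and $i\in J$, then $L_if$ is
good. Taking $v=1$ in~\eqref{eq:good} gives $\partial_{i,1}Y_f=t\,Y_{L_if}$.
Hence, for $j\in J$ and $v\in\D$,
\begin{align*}
  t\,\partial_{j,v}Y_{L_if}
  &=\partial_{j,v}\partial_{i,1}Y_f
   =\partial_{i,1}\partial_{j,v}Y_f\\
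  &=(\partial_{i,1}Y_{L_jf})\cdot{\textstyle\int}v.
\end{align*}
The constant term of $Y_{L_jf}(u)$ does not depend on $u$, so
$A:=t^{-1}\partial_{i,1}Y_{L_jf}(u)$ belongs to $\D$. Lemma~\ref{lem:needle},
applied to $L_if$ and this $A$, shows that $L_if$ is good.

Now let $q$ be good. Then $L_wq$ is good for every word $w$ over $J$. Fix $u$,
and with it the direction $h:=u_J$ and the series $\xi_j$. For good $f$,
equation~\eqref{eq:good} gives the identity of functionals
$\partial_hY_f=\sum_{j\in J}\xi_jY_{L_jf}$, in which the $\xi_j$ are fixed
multipliers. Iterating it and applying Taylor's formula at $u_{\setminus J}$, we
obtain
\[
  F(u)=\sum_{n\ge0}\frac1{n!}\sum_{w=j_1\cdots j_n\in J^n}
  \xi_{j_1}\cdots\xi_{j_n}\,Y_{L_wq}(u_{\setminus J}).
\]
After collecting equal monomials, the coefficient of $\xi^\kappa/\kappa!$ is
$Y_{f_\kappa}(u_{\setminus J})$, where $f_\kappa$ is the average of $L_wq$ over
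the words $w$ over $J$ in which each $j$ occurs $\kappa_j$ times. Expand this
coefficient by~\eqref{eq:fliess}. The words with a letter in $J$ drop out,
because their iterated integrals vanish at $u_{\setminus J}$. This
gives~\eqref{eq:analytic}.
\end{proof}

It remains to decide whether $q$ is good. For $j\in J$,
extend~\eqref{eq:system} by a new input $v$, by states $z$
obeying~\eqref{eq:variational}, and by a state $\eta$ with $\eta'=v$ and
$\eta(0)=0$. Take as output
\[
  \nabla q(x)\cdot\big(z-\eta\,p_j(x)\big).
\]
This is a polynomial system with $2k+1$ states and $m+1$ inputs, and its output
is the difference of the two sides of~\eqref{eq:good} for $f=q$. Thus (P4)
reduces to $|J|$ zeroness tests, which completes the proof of
Theorem~\ref{thm:main}.

\begin{remark}\label{rem:gap}
The test for (P4) in~\cite[proof of Theorem~6]{Cle25} checks that the generating
series $g$ satisfies $g_{ijw}=g_{jiw}$ and $g_{jw}=g_{wj}$ for all $i,j\in J$
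and all words $w$. These conditions are not sufficient. Take $J=\{1\}$ and
\[
  x_1'=1,\quad x_2'=u_1x_1,\quad x_3'=x_2,\quad x(0)=0,\quad y=x_3.
\]
Then $F=I_{010}$. The word $010$ neither begins nor ends with $1$, so all the
conditions read $0=0$. However, $L_1q=0$ and $\partial_{1,1}F=t^3/6$, so $F$ is
not analytic in $J$ by Lemma~\ref{lem:analytic}. The example does not affect the
test for commutativity in the whole alphabet from~\cite{Cle25b}.
\end{remark}

\section{Future directions}

We have not bounded the number $N$ in the proof of Theorem~\ref{thm:zeroness},
and we make no claim about the complexity of that algorithm. Since our
reductions end in zeroness of polynomial systems, they can equally be combined
with the zeroness algorithm of~\cite{Cle25,Cle24}, which has elementary
complexity. It would be useful to compare the two in practice.

The arguments for (P1)--(P3) also apply to dynamics $x'=p(x,u)$ with $p$ any
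tuple of rational polynomials. One sets $DX:=p(X,U_{1,0},\dots,U_{m,0})$, and
substitutes $0$ or $2u_j$ for $u_j$ in the reductions. We have not treated (P4)
in that generality.

\appendix[Commutative regular support restrictions]

A \emph{shuffle automaton} over a finite alphabet $\Sigma$ consists of data
$x_0$, $(p_a)_{a\in\Sigma}$, $q$ as in~\eqref{eq:system}. It recognises the
series $g_w:=(L_wq)(x_0)$, $w\in\Sigma^*$. Such automata are the finite
descriptions of shuffle-finite series used in~\cite{Cle25}. A language
$\mathcal L\subseteq\Sigma^*$ is \emph{commutative} if it is closed under
rearranging the letters of a word. The \emph{restriction} of $g$ to $\mathcal L$
has coefficient $g_w$ for $w\in\mathcal L$ and $0$ otherwise. We use the same
monoid-indexed generators as~\cite{Cle25}, and only the verification is
different. The argument is the same with $\R$ in place of $\Q$.

\begin{proof}[Proof of Theorem~\ref{thm:restriction}]
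Compute the transition monoid $M$ of the minimal automaton of $\mathcal L$, with
its morphism $\varphi:\Sigma^*\to M$ and the set $E\subseteq M$ such that
$\mathcal L=\varphi^{-1}(E)$. Exchanging adjacent letters does not affect
membership in $\mathcal L$, so $M$ is commutative.

Take variables $Z=(Z_{i,\mu})_{1\le i\le k,\,\mu\in M}$. Let $R$ be the monoid
algebra of $M$ over $\Q[Z]$, that is, the commutative ring of sums
$\sum_\mu c_\mu\mu$ with $c_\mu\in\Q[Z]$. Put
$\tilde X_i:=\sum_\mu Z_{i,\mu}\mu$. Define derivations $\tilde L_a$ of $\Q[Z]$
by
\[
  \sum_\mu(\tilde L_aZ_{i,\mu})\,\mu:=\varphi(a)\,p_{a,i}(\tilde X),
\]
and let them act on $R$ through the coefficients $c_\mu$. The chain rule gives
$\tilde L_a(f(\tilde X))=\varphi(a)\,(L_af)(\tilde X)$ for $f\in\Q[X]$, and
hence
\[
  \tilde L_w\big(q(\tilde X)\big)=\varphi(w)\,(L_wq)(\tilde X).
\]
Choose the initial state $Z_{i,1}:=(x_0)_i$ and $Z_{i,\mu}:=0$ for $\mu\ne1$. At
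this state the right-hand side equals $g_w\,\varphi(w)$. As output polynomial,
take the sum of the coefficients of the elements of $E$ in $q(\tilde X)$. The
resulting automaton maps $w$ to $g_w$ if $\varphi(w)\in E$, and to $0$
otherwise.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bor19}
M.~Boreale. Algebra, coalgebra, and minimization in polynomial differential
equations. \emph{Log. Methods Comput. Sci.}, 15(1), 2019.

\bibitem{Cle24}
L.~Clemente. Weighted basic parallel processes and combinatorial enumeration.
In \emph{Proc. CONCUR}, 2024.

\bibitem{Cle25}
L.~Clemente. Algorithmic analysis of systems with affine input and polynomial
state. arXiv:2503.22558, 2025.

\bibitem{Cle25b}
L.~Clemente. The commutativity problem for effective varieties of formal
series, and applications. arXiv:2503.21697, 2025.

\bibitem{Cle26}
L.~Clemente. Commutative algebras of series. arXiv:2601.19809, 2026.

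\bibitem{CLO15}
D.~Cox, J.~Little, and D.~O'Shea. \emph{Ideals, Varieties, and Algorithms}.
Springer, 4th edition, 2015.

\bibitem{CS87}
P.~E. Crouch and A.~J. van der Schaft. \emph{Variational and Hamiltonian
Control Systems}. Springer, 1987.

\bibitem{DF91}
S.~Diop and M.~Fliess. Nonlinear observability, identifiability, and persistent
trajectories. In \emph{Proc. IEEE CDC}, 1991.

\bibitem{Fli81}
M.~Fliess. Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non
commutatives. \emph{Bull. Soc. Math. France}, 109:3--40, 1981.

\bibitem{GR21}
D.~Gerbet and K.~R\"obenack. An algebraic approach to identifiability.
\emph{Algorithms}, 14(9):255, 2021.

\bibitem{NY99}
D.~Novikov and S.~Yakovenko. Trajectories of polynomial vector fields and
ascending chains of polynomial ideals. \emph{Ann. Inst. Fourier},
49(2):563--609, 1999.

\bibitem{PBGM62}
L.~S. Pontryagin, V.~G. Boltyanskii, R.~V. Gamkrelidze, and E.~F. Mishchenko.
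\emph{The Mathematical Theory of Optimal Processes}. Interscience, 1962.

\bibitem{Sed02}
A.~Sedoglavic. A probabilistic algorithm to test local algebraic observability
in polynomial time. \emph{J. Symbolic Comput.}, 33(5):735--755, 2002.

\bibitem{WS89}
Y.~Wang and E.~D. Sontag. On two definitions of observation spaces.
\emph{Systems Control Lett.}, 13(4):279--289, 1989.

\end{thebibliography}

\end{document}
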